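# Leader information controllers for platooning via a single scalar loop

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sabău, Oară, Warnick and Jadbabaie parameterized all leader information controllers for a platoon whose vehicles share, up to unimodular factors, one nonzero strictly proper model. We give a short, self-contained proof of their theorem that does not use the multivariable Youla parameterization. A change of input turns the platoon, under any leader information controller, into independent scalar loops, and a pair of $2\times2$ identities decides the stability of each. The parameterization requires an invertible controller denominator, which is automatic when the platoon's plant is strictly proper.

## I. Introduction

A platoon controller must keep the gaps between vehicles near their set points without letting disturbances grow along the string. For identical vehicles with a double integrator, identical linear controllers that see only the gap ahead cannot do this, whereas information about the leader makes it possible [2]. In Cooperative Adaptive Cruise Control (CACC), each vehicle receives its predecessor's control signal instead [3].

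The authors of [1] connected these two schemes through *leader information controllers*, the stabilizing controllers whose sensitivity matrix is diagonal. Their main result [1, Theorem IV.7] gives a doubly coprime factorization of the platoon's plant in which these controllers correspond exactly to diagonal Youla parameters. Their proof starts from the description of all stabilizing controllers, centralized ones included, and of their closed loops [4]. It then selects those with diagonal sensitivity.

### A. Contributions of This Paper

We prove both parts of [1, Theorem IV.7] by imposing diagonality first and asking about stability afterwards. By then the question is scalar. In this order:

- the multivariable Youla theorem, its closed-loop formulas and Smith zeros are not needed, and no outside result is used;
- the eight coprime factors reduce to four scalar functions and one bidiagonal matrix;
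- the distributed implementation and the non-propagation of spacing errors can be read off directly.

We also make explicit an invertibility condition that is implicit in the controller formula of [1].

### B. Paper Organization

Sections II and III fix the notation and the model. Section IV contains the theorem and its proof. Section V compares the argument with earlier work and credits its ingredients. Section VI gives an example and Section VII concludes.

## II. Preliminaries and General Framework

### A. Basic Notation

A transfer function matrix (TFM) is a matrix over the field $\mathbb R(s)$ of real rational functions, and inverses are taken over this field. A TFM is *stable* if it is proper and has no poles in the closed right half-plane. It is *unimodular* if it is stable and has a stable inverse. Sums and products of stable TFMs are stable. We write $\mathcal D\{d_1,\dots,d_n\}$ for a diagonal matrix and $I$ for the identity.

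### B. The Standard Unity Feedback Loop

Let $G$ and $K$ be square TFMs of the same size. The loop $z=\nu-G(u+w)$, $u=Kz$ maps $(w,\nu)$ to $(z,u)$ through

$$
\mathcal H(G,K)\overset{def}{=}\begin{bmatrix}I\\K\end{bmatrix}(I+GK)^{-1}\begin{bmatrix}-G&I\end{bmatrix}.\tag{1}
$$

The controller $K$ *stabilizes* $G$ if $I+GK$ is invertible and $\mathcal H(G,K)$ is stable.

### C. Coprime and Doubly Coprime Factorizations

A fraction $A^{-1}B$ of stable TFMs is a *left coprime factorization* if $[\,A\;\;B\,]$ has a stable right inverse.

**Definition II.1.** Stable TFMs $(M,N,\tilde M,\tilde N,X,Y,\tilde X,\tilde Y)$ form a *doubly coprime factorization* of $G$ if $M$ and $\tilde M$ are invertible, $G=\tilde M^{-1}\tilde N=NM^{-1}$, and

$$
\begin{bmatrix}-\tilde N&\tilde M\\Y&X\end{bmatrix}\begin{bmatrix}-\tilde X&M\\\tilde Y&N\end{bmatrix}=I.\tag{2}
$$

Given such a factorization and a stable $Q$, set

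$$
X_Q=X+Q\tilde M,\quad Y_Q=Y-Q\tilde N,\quad \tilde X_Q=\tilde X+MQ,\quad \tilde Y_Q=\tilde Y-NQ.\tag{3}
$$

We call a stable $Q$ *admissible* if $Y_Q$ is invertible, and then write

$$
K_Q\overset{def}{=}Y_Q^{-1}X_Q.\tag{4}
$$

This is notation only: no property of $K_Q$ is assumed.

## III. The Platoon Control Problem

The model is that of [1]. Vehicle $0$ leads and vehicles $1,\dots,n$ follow. Vehicle $k$ has control $u_k$, disturbance $w_k$ and position $G_k(u_k+w_k)$, where $G_k\in\mathbb R(s)$. Fix a time headway $h\ge0$ and put $H=hs+1$, so that $H^{-1}$ is stable. The spacing errors are

$$
z_k=G_{k-1}(u_{k-1}+w_{k-1})-HG_k(u_k+w_k),\qquad 1\le k\le n.\tag{5}
$$

Let $T$ be the $n\times n$ matrix with $H$ on the diagonal, $-1$ on the first subdiagonal and zeros elsewhere. The *platoon's plant* is $G\overset{def}{=}T\,\mathcal D\{G_1,\dots,G_n\}$. Stacking (5) gives $z=\nu-G(u+w)$, where $\nu$ has first entry $G_0(u_0+w_0)$ and all other entries zero.

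## IV. Main Result

**Definition IV.1** ([1, Definition IV.1]). A TFM $K$ is a *leader information controller* if it stabilizes $G$ and $(I+GK)^{-1}$ is diagonal.

**Assumption IV.2** ([1, Assumption IV.3]). There are a nonzero strictly proper $G_\wp\in\mathbb R(s)$ and unimodular scalars $\Phi_0,\dots,\Phi_n$ with $G_k=\Phi_kG_\wp$. Thus $G=T\Phi G_\wp$, where $\Phi=\mathcal D\{\Phi_1,\dots,\Phi_n\}$.

The condition $G_\wp\neq0$ is not listed in the assumption of [1], but the proof there uses it. Without it, every stable $K$ would satisfy Definition IV.1. Assumption IV.2 is in force from now on.

### A. The Youla Parameterization of All Leader Information Controllers

Define

$$
g\overset{def}{=}HG_\wp,\qquad U\overset{def}{=}H^{-1}T\Phi,\qquad\text{so that}\quad G=gU.
$$

In terms of the input $Uu$, the plant consists of $n$ uncoupled copies of the scalar plant $g$.

**Proposition IV.3.** *The TFM $U$ is unimodular. A TFM $K$ is a leader information controller if and only if $UK=\mathcal D\{c_1,\dots,c_n\}$ with each $c_k$ stabilizing $g$.*

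*Proof.* The equation $v=Uu$ reads

$$
v_1=\Phi_1u_1,\qquad v_k=\Phi_ku_k-H^{-1}\Phi_{k-1}u_{k-1}\quad(k\ge2).\tag{6}
$$

Its coefficients are stable. Solving for $u_1,u_2,\dots$ in turn uses only sums and products of the stable functions $H^{-1}$ and $\Phi_k^{\pm1}$. Hence $U$ is unimodular.

Put $C=UK$. Then $GK=gC$, and whenever $I+gC$ is invertible, (1) gives

$$
\mathcal H(G,K)=\begin{bmatrix}I&0\\0&U^{-1}\end{bmatrix}\mathcal H(gI,C)\begin{bmatrix}U&0\\0&I\end{bmatrix}.
$$

So $K$ stabilizes $G$ if and only if $C$ stabilizes $gI$. Since $g\ne0$, the matrix $(I+gC)^{-1}$ is diagonal if and only if $C$ is. For diagonal $C$, the four blocks of $\mathcal H(gI,C)$ are diagonal, and their $k$-th diagonal entries form $\mathcal H(g,c_k)$. ∎

Parts (A) and (B) below are [1, Theorem IV.7]. Part (C) shows that admissibility is no restriction for strictly proper plants, the setting of [1, Section II-B].

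**Theorem IV.4.** *Under Assumption IV.2, take any scalar doubly coprime factorization $(M_\wp,N_\wp,\tilde M_\wp,\tilde N_\wp,X_\wp,Y_\wp,\tilde X_\wp,\tilde Y_\wp)$ of $G_\wp$.*

**(A)** *The following is a doubly coprime factorization of $G$:*

$$
\begin{bmatrix}-\tilde N&\tilde M\\Y&X\end{bmatrix}\overset{def}{=}\begin{bmatrix}-\tilde N_\wp T\Phi&\tilde M_\wp I\\Y_\wp H^{-1}T\Phi&X_\wp H^{-1}I\end{bmatrix},\tag{7a}
$$

$$
\begin{bmatrix}-\tilde X&M\\\tilde Y&N\end{bmatrix}\overset{def}{=}\begin{bmatrix}-\Phi^{-1}T^{-1}\tilde X_\wp&\Phi^{-1}T^{-1}HM_\wp\\\tilde Y_\wp I&HN_\wp I\end{bmatrix}.\tag{7b}
$$

**(B)** *For this factorization, every leader information controller equals $K_Q$ for exactly one admissible $Q$. For admissible $Q$, the controller $K_Q$ is a leader information controller if and only if $Q$ is diagonal. Moreover $K_Q=\tilde X_Q\tilde Y_Q^{-1}$, and (4) is a left coprime factorization with*

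$$
Y_Q=(H^{-1}Y_\wp I-\tilde N_\wp Q)\,T\Phi,\qquad X_Q=H^{-1}X_\wp I+\tilde M_\wp Q.\tag{8}
$$

*For diagonal $Q$, all entries of these two factors vanish except possibly*

$$
\begin{aligned}
(Y_Q)_{kk}&=(Y_\wp-H\tilde N_\wp Q_{kk})\Phi_k,\\
(Y_Q)_{k,k-1}&=(-H^{-1}Y_\wp+\tilde N_\wp Q_{kk})\Phi_{k-1}\quad(k\ge2),\\
(X_Q)_{kk}&=H^{-1}X_\wp+\tilde M_\wp Q_{kk}.
\end{aligned}\tag{9}
$$

**(C)** *If $G$ is strictly proper, then every stable $Q$ is admissible and $K_Q$ is proper.*

*Proof.* Put

$$
a=\tilde M_\wp,\qquad b=H\tilde N_\wp,\qquad x=H^{-1}X_\wp,\qquad y=Y_\wp,\qquad\delta=ay+bx.
$$

Then $g=b/a$. All five functions are stable, since $\tilde N_\wp=aG_\wp$ is strictly proper and $H$ has degree at most one. In the identity (2) for $G_\wp$, the left matrix has determinant $-\delta$ and a stable inverse. Hence $\delta$ is unimodular, and the formula for a $2\times2$ inverse gives

$$
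(M_\wp,N_\wp,\tilde X_\wp,\tilde Y_\wp)=\delta^{-1}(\tilde M_\wp,\tilde N_\wp,X_\wp,Y_\wp).
$$

**(A)** The matrices (7a) and (7b) are therefore

$$
\begin{bmatrix}-bU&aI\\yU&xI\end{bmatrix}\qquad\text{and}\qquad\frac1\delta\begin{bmatrix}-xU^{-1}&aU^{-1}\\yI&bI\end{bmatrix}.\tag{10}
$$

Both are stable and their product is the identity. The factors $\tilde M=aI$ and $M=\delta^{-1}aU^{-1}$ are invertible, and $\tilde M^{-1}\tilde N=NM^{-1}=(b/a)U=G$.

**(B)** By (3) and (10),

$$
Y_Q=(yI-bQ)U,\quad X_Q=xI+aQ,\quad \delta\tilde Y_Q=yI-bQ,\quad\delta\tilde X_Q=U^{-1}(xI+aQ).
$$

The first two formulas are (8), and their entries are (9). They give $Y_QM+X_QN=I$, which proves coprimeness. Since $yI-bQ$ and $xI+aQ$ commute, $K_Q=\tilde X_Q\tilde Y_Q^{-1}$ for admissible $Q$.

With $C=UK$, the equation $Y_QK=X_Q$ becomes

$$
(yI-bQ)\,C=xI+aQ,\qquad\text{equivalently}\qquad Q\,(aI+bC)=yC-xI.\tag{11}
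$$

Any pair of TFMs $C,Q$ satisfying (11) also satisfies

$$
(yI-bQ)(aI+bC)=a(yI-bQ)+b(xI+aQ)=\delta I,\tag{12}
$$

so both factors on the left are invertible.

Suppose such a pair is diagonal, and let $c,q$ be corresponding diagonal entries. By (12), $(1+gc)^{-1}=a(y-bq)/\delta$, and by (11), $c(y-bq)=x+aq$. Substituting in (1) gives the first identity below, and the second follows from it by multiplying out:

$$
\mathcal H(g,c)=\frac1\delta\begin{bmatrix}y-bq\\x+aq\end{bmatrix}\begin{bmatrix}-b&a\end{bmatrix},\qquad q=\frac1\delta\begin{bmatrix}-x&y\end{bmatrix}\mathcal H(g,c)\begin{bmatrix}-x\\y\end{bmatrix}.\tag{13}
$$

Thus *$c$ stabilizes $g$ if and only if $q$ is stable*.

Now let $K$ be a leader information controller. By Proposition IV.3, $C=UK$ is diagonal and its diagonal entries stabilize $g$. Since $aI+bC=a(I+GK)$ is invertible, (11) has exactly one solution $Q$ among all TFMs, and this solution is diagonal. It is stable by (13) and admissible by (12). Hence $K=K_Q$ for this $Q$ and for no other.

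Conversely, let $Q$ be admissible and diagonal. Then $C=UK_Q=(yI-bQ)^{-1}(xI+aQ)$ is diagonal and satisfies (11). Its diagonal entries stabilize $g$ by (13), so $K_Q$ is a leader information controller by Proposition IV.3.

**(C)** If $G$ is strictly proper, so is $bI=aGU^{-1}$. Then $a(\infty)y(\infty)=\delta(\infty)\ne0$, so $Y_Q(\infty)=y(\infty)U(\infty)$ is invertible. Hence $Y_Q$ has a proper inverse. ∎

**Remark IV.5.** The plant $G$ is strictly proper unless $h>0$ and $G_\wp$ has relative degree one. In that case (A) and (B) still hold, but admissibility cannot always be omitted. For example, take

$$
G_\wp=N_\wp=\tilde N_\wp=H^{-1},\qquad M_\wp=\tilde M_\wp=Y_\wp=\tilde Y_\wp=1,\qquad X_\wp=\tilde X_\wp=0.
$$

The stable diagonal parameter $Q=I$ gives $Y_Q=0$, so it defines no controller.

**Remark IV.6.** The definition of stability in [1] mentions only poles, and we have counted a pole at infinity as unstable. Parts (A) and (B) do not depend on this convention. Their proof uses only that the stable functions form a ring containing $H^{-1}$, $\Phi_k^{\pm1}$, $H\tilde N_\wp$ and the eight scalar factors.

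### B. Distributed Implementation and Structural Properties

The same scalar loops give the implementation of [1, Corollary IV.8] and the spacing-error formulas of [1, Lemma V.1].

**Corollary IV.7.** *Let $Q$ be admissible and diagonal, and put $c_k=(x+aQ_{kk})/(y-bQ_{kk})$. The law $u=K_Qz$ is*

$$
u_1=\Phi_1^{-1}c_1z_1,\qquad u_k=H^{-1}\Phi_k^{-1}\Phi_{k-1}u_{k-1}+\Phi_k^{-1}c_kz_k\quad(k\ge2).\tag{14}
$$

*In closed loop, with $u_0$ absorbed into $w_0$,*

$$
z_k=\tilde N_\wp(\tilde Y_\wp-HN_\wp Q_{kk})\,(\Phi_{k-1}w_{k-1}-H\Phi_kw_k).\tag{15}
$$

*In particular, a disturbance at a vehicle affects only the spacing errors adjacent to that vehicle.*

*Proof.* With $v=Uu$, the law is $v_k=c_kz_k$, which is (14) by (6). Equation (5) becomes

$$
z_k=-gv_k+G_\wp(\Phi_{k-1}w_{k-1}-H\Phi_kw_k).
$$

Substitute $v_k=c_kz_k$ and use $(1+gc_k)^{-1}=a(y-bQ_{kk})/\delta$ to obtain (15). ∎

## V. Comparison with State-of-the-Art

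### A. The Earlier Proof

The only earlier proof of this theorem that we know is the one in [1]. Its text is brief because it draws on four prior results, the first two quoted from [4] without proof. The table shows what replaces each of them.

| Used in [1] | Used here |
|---|---|
| Multivariable Youla theorem (Theorem II.2) | The linear equation (11) and the scalar-loop test (13) |
| Multivariable closed-loop formula (Lemma II.4) | $(I+gC)^{-1}$ is diagonal exactly when $C$ is |
| Poles and Smith zeros of $H^{-1}T$ (Proposition IV.6) | Forward substitution in (6) |
| Toeplitz formula for $T^{-1}$ (equation (15) there) | Not needed |

The proof in [1] could be made self-contained by inserting a modern derivation of the Youla parameterization, such as [10] or [11]. It would then still classify all centralized stabilizing controllers before discarding the non-diagonal parameters. Proposition IV.3 removes that classification from the argument.

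### B. Origins of the Ingredients

The scalar parameterization behind (13) is the classical one of Youla, Bongiorno and Jabr [5] and Kučera [6]. Recovering the parameter from the closed-loop maps is also a known device; see, for example, [12].

For identical vehicles, the input (6) is implicit in the CACC law of [3]. The representation of leader information controllers as $\Phi^{-1}T^{-1}$ times a diagonal matrix appears in [1, Proposition VII.4], where it is deduced from the main theorem. A related change of input is used to design controllers for nonlinear strings in [13]. Our contribution is to obtain this representation directly from the definition and to derive the whole theorem from it.

### C. Connections with Diagonal Decoupling

Definition IV.1 is a form of diagonal decoupling with internal stability under unity feedback. Decoupling designs were parameterized in [7], [8] for plants without coinciding unstable poles and zeros, and in [9] for square plants. Passing from a diagonal closed loop to a diagonal open loop is standard in that subject. The platoon needs none of these general theorems, because its plant is a scalar times a unimodular matrix.

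## VI. An Example

For $G_\wp=1/s^2$, the identity $s^2(s+3)+(3s+1)=(s+1)^3$ gives the factors

$$
M_\wp=\frac{s^2}{(s+1)^2},\quad N_\wp=\frac1{(s+1)^2},\quad X_\wp=\frac{3s+1}{s+1},\quad Y_\wp=\frac{s+3}{s+1},
$$

with the same values for the factors carrying a tilde. Here $\delta=1$, and $G$ is strictly proper for every $h\geq 0$. The choice $Q=0$ yields

$$
c_k=\frac{3s+1}{(s+3)(hs+1)},\qquad (I+GK_Q)^{-1}=\frac{s^2(s+3)}{(s+1)^3}\,I,
$$

for any number of vehicles and any unimodular factors $\Phi_k$.

## VII. Conclusions

When the vehicles share a nonzero strictly proper model up to unimodular factors, a leader information controller amounts to a list of $n$ stabilizing controllers for the scalar plant $HG_\wp$. Establishing this first gives an elementary proof of the factorization and the diagonal parameterization of [1].
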